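# Factorization of the Supersymmetric Partition Function for Arbitrary Dyson Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the chiral unitary ensemble, quenched correlation functions factorize into fermionic and bosonic partition functions. We determine how far this extends in the chiral Gaussian ensemble with any Dyson index $\beta>0$, where a boson contributes the power $-\beta/2$ of the determinant. The partition function with $m$ fermions and $n$ bosons is an explicit differential operator applied to the product of a fermionic and a bosonic partition function. This holds for every matrix size $N\ge n$ and in the microscopic limit. For rational $\beta$ it gives all quenched microscopic correlators of the resolvent in finite form. The formula contains $\binom{m+n}{m}$ products, and in the microscopic limit with independent masses no representation has fewer. For all other nonzero real powers of two determinants, the number of products needed diverges with $N$. The microscopic average of the ratio of two determinants needs exactly $1+2/\beta$ products if $2/\beta$ is an integer, and infinitely many otherwise.

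## I. Introduction

A supersymmetric partition function is an average with determinants in both the numerator and the denominator. All of them depend on the same eigenvalues, so there is no evident reason why the average should be computable from its purely fermionic and purely bosonic counterparts. This paper is about when it is, and about how many terms are needed.

For the chiral unitary ensemble, Splittorff and Verbaarschot found from the replica limit of the Toda lattice equation that quenched correlation functions factorize in this way [1]. In [2] they derived the factorization at integer flavor numbers from a graded Toda lattice equation. Their starting point was a determinant of Bessel functions [1,3]. For $m$ fermions and $n$ bosons, its Laplace expansion has $\binom{m+n}{m}$ terms, each a function of the fermion masses times a function of the boson masses. That determinant is special to $\beta=2$, and the cases $\beta=1,4$ were left open in [2].

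For $\beta=1,4$, Pfaffian formulas for averages of ratios are now known [4], and Vidal and Kanzieper obtained a factorized GOE two-point function from the replica limit of a Pfaff–KP equation [5]. For general $\beta$, averages with one kind of flavor are multivariate hypergeometric functions [6], which gives the hard-edge correlation functions for even $\beta$ [7]. Averages with both kinds are known as infinite series of super-Jack polynomials [8,9].

We show that the factorization does not require a determinant or a Pfaffian. It holds for every $\beta>0$, already at finite matrix size, and with the same number of terms as at $\beta=2$. We then prove that this number is optimal, and that the factorization cannot be continued to noninteger flavor numbers.

The closest precedent that we know is in conformal field theory, where our two kinds of flavor correspond to the two kinds of degenerate field. Gomis, Le Floch, Pan and Peelaers [10] conjectured that correlators containing both kinds are obtained by coupling two gauge theory integrals through a product of differences. They checked this in special cases, including one field of each kind. Our formula has the shape suggested by their conjecture. Related cross factors occur in Selberg integrals with two Jack polynomials [11], and operators intertwining deformed and ordinary Calogero–Moser systems were constructed in [12]. Our proofs do not use these results.

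Section II fixes the notation. The factorization formula is stated in section III and quenched in section IV. Section V contains the lower bounds and section VI our conclusions. The proofs of the theorems are in three appendices.

## II. Definitions of the Partition Functions and the Cherednik Operators

Throughout, $\theta=\beta/2>0$, the topological charge $\nu>-1$ is real, and $a=\theta(\nu+1)$. We write $\delta_z=z\partial_z$, $\Delta(z)=\prod_{i<l}(z_i-z_l)$, and $(x)_d$ for the rising factorial. The squared nonzero Dirac eigenvalues $\lambda_1,\dots,\lambda_N>0$ have density proportional to
$$
|\Delta(\lambda)|^{2\theta}\prod_{k}\lambda_k^{a-1}e^{-\theta\lambda_k}.
$$
With $\chi(z)=\prod_k(z+\lambda_k)$, the supersymmetric partition function is
$$
Z^N_{m|n}(t|s)=\Big\langle\prod_{i=1}^m\chi(t_i)\prod_{j=1}^n\chi(s_j)^{-\theta}\Big\rangle_N,\qquad s_j\notin(-\infty,0]. \tag{1}
$$
Here $t_i,s_j$ are squared masses, and the zero-mode factors are omitted. For $\beta=1,2,4$, the power $-\theta$ results from a Gaussian integral over one real, complex or quaternion boson.

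The *rank* of a function $W(t|s)$ is the least $r\le\infty$ such that $W=\sum_{l=1}^r f_l(t)g_l(s)$ for some functions $f_l,g_l$.

In variables $z_1,\dots,z_r$ and for a coupling $g>0$, the Dunkl and Cherednik operators are
$$
T_i=\partial_i+g\sum_{l\ne i}\frac{1-\sigma_{il}}{z_i-z_l},\qquad \xi_i=z_iT_i+g\sum_{l>i}\sigma_{il},
$$
where $\sigma_{il}$ exchanges $z_i$ and $z_l$. Conjugation by $\prod_l z_l^\gamma$ or by $e^{\sum z_l}$ replaces $\xi_i$ by $\xi_i+\gamma$ or $\xi_i+z_i$, respectively. Let $P^g_\mu$ be the monic Jack polynomial with Jack parameter $1/g$. We use the following standard facts.

**(i)** The $T_i$ commute and are antisymmetric with respect to $|\Delta|^{2g}dz$. The functionals $f\mapsto(T^\alpha f)(0)$, $|\alpha|=d$, form a basis of the dual of the homogeneous polynomials of degree $d$ [13].

**(ii)** The $\xi_i$ commute. For a symmetric polynomial $\psi$, the operator $\psi(\xi)$ preserves symmetric functions, and
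$$
\psi(\xi)P^g_\mu=\psi\big(\mu_1+g(r-1),\,\mu_2+g(r-2),\dots,\mu_r\big)P^g_\mu .
$$
On symmetric functions these are the differential operators generated by [7,14]
$$
\prod_i(w+\xi_i)=\Delta(z)^{-1}\det\big[z_i^{\,r-l}\big(w+\delta_{z_i}+g(r-l)\big)\big]_{i,l=1}^r. \tag{2}
$$

**(iii)** The $P^g_\mu$ have nonnegative coefficients, and $e^{\sum z_i}=\sum_\mu c_\mu P^g_\mu(z)$ with $c_\mu>0$. One has $\prod_i z_i^L\,P^g_\mu(1/z)=P^g_{(L-\mu_r,\dots,L-\mu_1)}(z)$ for $L\ge\mu_1$. The Cauchy identities are
$$
\prod_{i,k}(1-z_i\lambda_k)^{-g}=\sum_\kappa b_\kappa P^g_\kappa(z)P^g_\kappa(\lambda),\qquad
\prod_{i,k}(1+z_i\lambda_k)=\sum_\kappa P^{1/g}_{\kappa'}(z)P^g_\kappa(\lambda), \tag{3}
$$
where $b_\kappa$ depends only on $\kappa$ and $g$, and $b_{(d)}=(g)_d/d!$ [7,14].

**(iv)** Put $[x]_\kappa=\prod_{(i,j)\in\kappa}\big(x-i+1+(j-1)/\theta\big)$. The Laguerre form of Kadell's integral is [6,7]
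$$
\langle P^\theta_\kappa(\lambda)\rangle_N=P^\theta_\kappa(1^N)\,[N+\nu]_\kappa,\qquad P^\theta_\kappa(1^N)=A_\kappa[N]_\kappa, \tag{4}
$$
where $A_\kappa$ is independent of $N$ and $A_{(1^d)}=1/d!$.

We denote by $X_1,\dots,X_m$ the Cherednik operators in $t$ with coupling $1/\theta$, and by $Y_1,\dots,Y_n$ those in $s$ with coupling $\theta$.

## III. The Factorization Formula for the Supersymmetric Partition Function

### A. Finite Matrix Size

The following identity is proved in appendix A.

**Theorem 1.** *For all $\beta>0$, $\nu>-1$, $m\ge0$ and $N\ge n\ge0$,*
$$
Z^N_{m|n}(t|s)=\prod_{i=1}^m\prod_{j=1}^n\Big(t_i+\nu+X_i-\frac{Y_j}{\theta}\Big)\;Z^{N-n}_{m|0}(t)\;Z^N_{0|n}(s). \tag{5}
$$

The factors commute, and by (2) their product acts as a differential operator. In terms of Schur polynomials,
$$
\prod_{i,j}(x_i+y_j)=\sum_{\mu\subset(n^m)}S_\mu(x)\,S_{\hat\mu}(y), \tag{6}
$$
where $\hat\mu$ is the conjugate of the complement of $\mu$ in the $m\times n$ rectangle. Hence (5) is a sum of $\binom{m+n}{m}$ products.

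The Gaussian ensemble with weight $e^{-\theta\lambda^2/2}$ is a limiting case. Replace $\lambda,t,s$ by $\nu+\sqrt\nu\,\lambda$, $-\nu-\sqrt\nu\,t$, $-\nu-\sqrt\nu\,s$, and let $\nu\to\infty$. For nonreal $s_j$ we obtain (5) with $\chi(z)=\prod_k(z-\lambda_k)$ and the operator $\prod_{i,j}(t_i-T^{(t)}_i+T^{(s)}_j/\theta)$.

### B. The Microscopic Limit

Let $\nu_i=\nu+1+(m-i)/\theta$. The microscopic fermionic partition function is
$$
F_m(t)=\sum_\mu\frac{c_\mu P_\mu^{1/\theta}(t)}{\prod_i(\nu_i)_{\mu_i}}. \tag{7}
$$
It satisfies, with $u=1$, the system
$$
z_i\partial_i^2\Phi+c\,\partial_i\Phi+g\sum_{l\ne i}\frac{\delta_{z_i}-\delta_{z_l}}{z_i-z_l}\Phi=u^2\Phi,\qquad g=\frac{u^2}{\theta},\quad c=\frac{u(a-1+u)}{\theta}. \tag{8}
$$
The bosonic partition function $B_n(s)$ is the symmetric solution of (8) with $u=-\theta$, holomorphic for $\operatorname{Re}s_j>0$, whose value at equal masses is
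$$
\bar B_n(s)=\int_{(0,\infty)^n}|\Delta(w)|^{2\theta}\prod_jw_j^{a-n\theta-1}e^{-\theta(w_j+s/w_j)}\,dw. \tag{9}
$$
A bar will always denote restriction to equal masses. These statements, including existence and uniqueness of $B_n$, are proved in appendix B together with the next theorem.

**Theorem 2.** *There are constants $C_N$ such that $C_NZ^N_{m|n}(t/N\,|\,s/N)$ converges, locally uniformly for $t\in\mathbb C^m$ and $\operatorname{Re}s_j>0$, to*
$$
Z_{m|n}(t|s)=\prod_{i=1}^m\prod_{j=1}^n\Big(\nu+X_i-\frac{Y_j}{\theta}\Big)\,F_m(t)\,B_n(s). \tag{10}
$$

At $\beta=2$ one has $\psi(\xi)=\Delta^{-1}\psi(\delta)\Delta$. The operator in (10) then supplies the mixed factors of the Vandermonde determinant in the derivatives $\delta_{t_i}+\nu$ and $\delta_{s_j}$, and for $\nu=0$ we recover the Bessel determinant used in [2].

For one flavor of each kind, put $t=x^2/4$ and $s=y^2/4$. Then, for every $\beta$,
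$$
x^\nu y^{-\theta\nu}Z_{1|1}\ \propto\ xI_{\nu+1}(x)K_{\theta\nu}(\theta y)+yI_\nu(x)K_{\theta\nu+1}(\theta y).
$$
Differentiation of (10) extends the simplest graded Toda lattice equation of [2] to
$$
\delta_t\delta_s\log Z_{1|1}=\frac{\big[F_1\delta_t^2F_1-(\delta_tF_1)^2\big]\big[B_1\delta_s^2B_1-(\delta_sB_1)^2\big]}{\theta\,Z_{1|1}^2}. \tag{11}
$$

## IV. Supersymmetric Quenching of the Factorization Formula

If $\beta=2p/q$ with positive integers $p,q$, then $p$ fermions cancel $q$ bosons of the same mass. The same counting appears in Ha's correlation functions of the Calogero–Sutherland model [15]. For $\operatorname{Re}z_\alpha>0$, define the quenched correlators
$$
G_l(z_1,\dots,z_l)=\lim_{N\to\infty}\Big\langle\prod_{\alpha=1}^l\sum_k\frac1{z_\alpha+N\lambda_k}\Big\rangle_N .
$$

**Corollary.** *Let $\beta=2p/q$. These limits exist, $C=Z_{lp|lq}(1,\dots,1|1,\dots,1)$ is nonzero, and*
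$$
G_l=C^{-1}\,\partial_{t_1}\cdots\partial_{t_l}\prod_{i=1}^{lp}\prod_{j=1}^{lq}\Big(\nu+X_i-\frac{Y_j}{\theta}\Big)F_{lp}(t)B_{lq}(s), \tag{12}
$$
*evaluated at $t_i=z_i$, $s_j=z_j$, with the indices of $z$ read modulo $l$. In particular, there are Laurent polynomials $r_{ij}$ such that*
$$
G_1(z)=\sum_{i=0}^p\sum_{j=0}^q r_{ij}(z)\,\bar F_p^{(i)}(z)\,\bar B_q^{(j)}(z). \tag{13}
$$

*Proof.* At equal masses (1) is $1$, so $C_N\to C$. For $0<t_i<1<s_j$ it lies between $0$ and $1$. Thus $C=0$ would force $Z_{lp|lq}\equiv0$, which Theorem 3 below excludes. Differentiating the limit in Theorem 2 gives (12). Equation (13) follows from Lemma 2 in appendix B. ∎

At $\beta=2$, (13) is the factorized resolvent of [1,2]. At $\beta=3$, for example, it expresses the resolvent through the partition function of three fermions and that of two bosons.

## V. Lower Bounds on the Number of Products

The three theorems of this section are proved in appendix C. They hold for every $\beta>0$ and $\nu>-1$.

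### A. Integer Flavor Numbers

No choice of functions can shorten the formula (10).

**Theorem 3.** *As a function of independent masses, $Z_{m|n}(t|s)$ has rank exactly $\binom{m+n}{m}$.*

### B. Real Flavor Numbers

The replica method treats flavor numbers as continuous. For nonzero real $u,v$, consider
$$
W^N_{u,v}(t|s)=\langle\chi(t)^u\chi(s)^v\rangle_N .
$$
Theorem 1 exhausts the cases in which the number of products stays bounded.

**Theorem 4.** *If $\{u,v\}=\{m,-n\theta\}$ with positive integers $m,n$, the rank of $W^N_{u,v}$ is at most $\binom{m+n}{m}$ for all $N\ge n$. For all other nonzero real $u,v$, the rank tends to infinity with $N$.*

A rank may drop in a limit, so the microscopic statement needs a separate argument. We give it for one fermion. By a microscopic limit we mean any nonzero limit, along a subsequence, of constant multiples of $W^N_{1,v}(t/N|s/N)$, locally uniform for $t\in\mathbb C$ and $\operatorname{Re}s>0$.

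**Theorem 5.** *Put $n=-v/\theta$. Every microscopic limit of $W^N_{1,v}$ has rank $n+1$ if $n$ is a positive integer, and infinite rank otherwise. For $v=-1$, microscopic limits exist with all constants equal to one. Their rank is $1+2/\beta$ if $2/\beta$ is an integer, and infinite otherwise.*

The case $v=-1$ is the generating function $W$ that is quenched in [2]. It obeys an equation of the form (11), namely $W^2\partial_t\partial_s\log W=f(t)g(s)$, only at $\beta=2$. Indeed, by the Sylvester identity such an equation implies $\det[\partial_t^i\partial_s^jW]_{i,j=0}^2=0$. Then $W$ satisfies a linear differential equation in $t$ of order at most two, with coefficients independent of $s$, so its rank is at most two.

## VI. Conclusion

The supersymmetric partition function of the chiral Gaussian ensemble is determined by its fermionic and bosonic parts for every Dyson index. With independent masses, exactly $\binom{m+n}{m}$ products are needed in the microscopic limit. What distinguishes $\beta=2$ is that one boson cancels one fermion, so that the partition function of rank two can be quenched. For $\beta=2p/q$ the same procedure works with $p$ fermions and $q$ bosons.

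Two questions are not settled here. First, we have proved the microscopic version of Theorem 4 only when one of the exponents is $1$. Second, we have not determined the exact rank when several fermion masses and several boson masses are degenerate.

## Appendix A: The factorization formula at finite size

In this appendix $\xi_1,\dots,\xi_N$ are the Cherednik operators in $\lambda$ with coupling $\theta$. The main step is a vanishing argument of the kind used for interpolation polynomials [16].

**Lemma 1.** *For $E=\exp(\sum_it_i-\theta\sum_k\lambda_k)$,*
$$
\prod_{i=1}^m\prod_{k=1}^N\big(X_i-\xi_k/\theta\big)\,E=\prod_{i=1}^m\prod_{k=1}^N(t_i+\lambda_k)\,E .
$$

*Proof.* The left side is $QE$, where $Q=\prod_{i,k}(t_i+\lambda_k+X_i-\xi_k/\theta)\,1$. Cherednik operators preserve degree, so $Q$ is a polynomial of degree $mN$ with top part $\prod(t_i+\lambda_k)$. It suffices to show that $QE$ has no Taylor terms of degree less than $mN$.

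Expand $E$ in the products $P^{1/\theta}_\mu(t)P^\theta_\kappa(\lambda)$. By (ii), the operator multiplies such a term by
$$
\prod_{i,k}\Big(\mu_i-(N-k)+\frac{(m-i)-\kappa_k}{\theta}\Big). \tag{A1}
$$
Suppose $|\mu|+|\kappa|<mN$. At most $|\mu|$ pairs $(i,k)$ have $\mu_i>N-k$, and at most $|\kappa|$ have $\kappa_k>m-i$. So some pair satisfies
$$
\mu_i\le N-k,\qquad \kappa_k\le m-i .
$$
Choose one with $i+k$ maximal. If the first inequality were strict, $(i,k+1)$ would also qualify. If the second were strict, $(i+1,k)$ would qualify. Hence both are equalities, and (A1) vanishes. ∎

We next move the operators from the eigenvalues to the boson masses. Let $\Pi=\prod_{j,k}(s_j+\lambda_k)^{-\theta}$. For large $s$, (3) gives
$$
\Pi=\sum_{\kappa}(-1)^{|\kappa|}b_\kappa\prod_js_j^{-N\theta}\,P^\theta_\kappa(1/s)\,P^\theta_\kappa(\lambda),
$$
where $\kappa$ has at most $n$ parts. On the term $\kappa$, the spectrum of $1+\xi/\theta$ consists of the numbers $\kappa_k/\theta+N-k+1$, $1\le k\le N$. By (ii) and the inversion formula in (iii), the spectrum of $-Y/\theta$ consists of the first $n$ of them. The remaining ones are $1,\dots,N-n$. Therefore, for indeterminates $w_i$,
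$$
\prod_{i,k}\big(w_i+1+\xi_k/\theta\big)\,\Pi=\prod_{i}\prod_{l=1}^{N-n}(w_i+l)\;\prod_{i,j}\big(w_i-Y_j/\theta\big)\,\Pi. \tag{A2}
$$
This extends analytically to all admissible $s$.

Now integrate (A2) against $e^{-\theta\sum\lambda_k}d\omega$, where $d\omega=|\Delta|^{2\theta}\prod\lambda_k^{a-1}d\lambda$. By (i) and the relation $T_k\lambda_k=\lambda_kT_k+1+\theta\sum_{l\ne k}\sigma_{kl}$, the adjoint of $\xi_k$ with respect to $d\omega$ is
$$
-a-\lambda_kT_k-\theta\sum_{l<k}\sigma_{kl}.
$$
There are no boundary terms: the operators preserve smoothness and polynomial bounds on $[0,\infty)^N$, the factor $\lambda_k^a$ vanishes at zero, and the exponential decays. Up to reversing the order of the variables, this adjoint is $-a-\xi_{N+1-k}$. So on symmetric functions the adjoint of $\psi(\xi)$ is $\psi(-a-\xi)$. Since $a/\theta=\nu+1$, the integral of the left side of (A2) equals
$$
\int\Pi\,\prod_{i,k}\big(w_i-\nu-\xi_k/\theta\big)\,e^{-\theta\sum\lambda_k}\,d\omega .
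$$
Both sides of the integrated identity are symmetric polynomials in $w$. Substitute $w_i=X_i+\nu$, apply the result to $e^{\sum t_i}$, and use Lemma 1. This gives
$$
e^{\sum t_i}Z^N_{m|n}=\prod_{i,j}\big(X_i+\nu-Y_j/\theta\big)\Big[\prod_i\prod_{l=1}^{N-n}(X_i+\nu+l)\,e^{\sum t_i}\Big]Z^N_{0|n}. \tag{A3}
$$
The case of no bosons and size $M$ is the Rodrigues formula
$$
e^{\sum t_i}Z^M_{m|0}=\prod_i\prod_{l=1}^{M}(X_i+\nu+l)\,e^{\sum t_i}. \tag{A4}
$$
Thus the bracket in (A3) is $e^{\sum t_i}Z^{N-n}_{m|0}$. Conjugating by the exponential proves Theorem 1.

## Appendix B: The microscopic limit

**Differential equations.** We recall the derivation of the Kaneko-type equations [6,9]. Let $K=\langle\chi(z)^u\prod_\alpha\chi(z_\alpha)^{u_\alpha}\rangle_N$ and $R_d(z)=\sum_k(z+\lambda_k)^{-d}$. Integration by parts along the vector field $\sum_k\lambda_k(z+\lambda_k)^{-1}\partial_{\lambda_k}$ shows that inserting
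$$
z\big[\theta R_1(z)^2+(1-\theta-u)R_2(z)\big]+(a-1+u+\theta z)R_1(z)+\sum_\alpha u_\alpha\frac{zR_1(z)-z_\alpha R_1(z_\alpha)}{z-z_\alpha}-\theta N
$$
into the average gives zero. For $u=1$ and $u=-\theta$ we have $1-\theta-u=-\theta/u$, and hence
$$
\frac{\theta}{u^2}\,z\partial_z^2K+\frac{a-1+u+\theta z}{u}\,\partial_zK+\sum_\alpha\frac{(u_\alpha/u)\delta_z-\delta_{z_\alpha}}{z-z_\alpha}K=\theta NK. \tag{B1}
$$
Divide all masses by $N$. Every locally uniform limit then satisfies (B1) with the term $\theta z$ deleted and $N$ replaced by $1$. For one kind of flavor this is (8).

**Lemma 2.** *Let $\Phi(z_1,\dots,z_r)$ be a symmetric holomorphic solution of (8) near a point $(z,\dots,z)$, $z\ne0$. Each Taylor coefficient of $\Phi$ at that point is a linear combination of $\bar\Phi(z),\dots,\bar\Phi^{(r)}(z)$. The coefficients are Laurent polynomials in $z$, independent of $\Phi$. The same holds for the Taylor coefficients of $\psi(\xi)\Phi$.*

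*Proof.* Put $z_i=z+\zeta_i$. The $T_i$ have the same form in the variables $\zeta$, and (8) reads
$$
z\,T_i^2\Phi=u^2\Phi-(c-1)T_i\Phi-T_i\zeta_iT_i\Phi .
$$
By (i), it suffices to treat the numbers $T^\alpha\Phi|_{\zeta=0}$, which we do by induction on $d=|\alpha|$. If some $\alpha_i\ge2$, the last equation expresses this number through Taylor coefficients of lower degree. This settles all $d>r$. For $d\le r$, the numbers with all $\alpha_i\le1$ are equal by symmetry. Since $\sum T_i=\sum\partial_i$, we have $\bar\Phi^{(d)}=(\sum T_i)^d\Phi|_{\zeta=0}$, which determines their common value. The last assertion follows from $\xi_i=(z+\zeta_i)T_i+g\sum_{l>i}\sigma_{il}$. ∎

**Fermions.** By (A4), with $M=N-n$,
$$
\frac{Z^{M}_{m|0}(t/N)}{Z^{M}_{m|0}(0)}=e^{-\sum t_i/N}\sum_\mu c_\mu P^{1/\theta}_\mu(t)\prod_i\frac{(\nu_i+M)_{\mu_i}}{N^{\mu_i}(\nu_i)_{\mu_i}}. \tag{B2}
$$
The last product is at most $\big(1+\frac1{\nu+1}\big)^{|\mu|}$. By (iii) and dominated convergence, (B2) tends to (7), locally uniformly.

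**Bosons.** We use the duality (see [17])
$$
\langle\chi(s)^{-n\theta}\rangle_{N,\nu}=\langle\chi(s)^{-N\theta}\rangle_{n,\,\nu+N-n},
$$
where the second subscript is the topological charge. To verify it, multiply by $s^{nN\theta}$. By (3) and (4), both sides then have the same expansion in $1/s$. For $|\arg s|\le3\pi/4$, the remainders after $d$ terms are bounded by $A^{d+1}d!\,|s|^{-d}$ for some $A$. Watson's uniqueness theorem gives equality.

Consequently, a constant multiple of $\bar Z^N_{0|n}(s/N)$ equals
$$
\int|\Delta(w)|^{2\theta}\prod_jw_j^{a-n\theta-1}e^{-\theta w_j}\Big(1+\frac{s}{Nw_j}\Big)^{-N\theta}dw .
$$
For $s>0$ this decreases to (9). With $\sigma=\min_j\operatorname{Re}s_j$ we have $|Z^N_{0|n}(s/N)|\le\bar Z^N_{0|n}(\sigma/N)$, so the normalized functions form a normal family. Every limit point satisfies (8) and (9), and by Lemma 2 there is only one. This proves existence and uniqueness of $B_n$, and convergence to it.

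Cherednik operators are scale invariant and continuous under locally uniform convergence on these domains. Theorem 2 therefore follows from (5).

## Appendix C: The lower bounds

### Proof of Theorem 3

We show that $\psi(\xi)\Phi\ne0$ for every nonzero symmetric polynomial $\psi$ and every nonzero symmetric solution $\Phi$ of (8). Then the functions $S_\mu(X+\nu)F_m$ are linearly independent, and so are the $S_{\hat\mu}(-Y/\theta)B_n$. By (6) this proves the theorem.

Give $\delta_{z_i}$ weight $1$, and give a homogeneous rational function of degree $d$ weight $2d$. Multiplying (8) by $z_i$ gives
$$
\delta_{z_i}^2\Phi=u^2z_i\Phi+(\text{a first-order operator of weight }1)\,\Phi .
$$
Repeated use of this relation reduces every derivative of $\Phi$ to the $2^r$ functions $\delta^\epsilon\Phi$, $\epsilon\in\{0,1\}^r$. Commutators lower the weight, so at top weight the reduction just replaces $\delta_{z_i}^2$ by $u^2z_i$. By (2), the top-weight part of $\psi(\xi)$ is $\psi_0(\delta)$, where $\psi_0$ is the top homogeneous part of $\psi$.

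Suppose $\psi(\xi)\Phi=0$. Applying each $\delta^\epsilon$ and reducing gives a linear system
$$
\sum_{\epsilon'}M_{\epsilon\epsilon'}(z)\,\delta^{\epsilon'}\Phi=0,
$$
in which $M_{\epsilon\epsilon'}$ has weight at most $\deg\psi+|\epsilon|-|\epsilon'|$. The parts of exactly this weight form the matrix of multiplication by $\psi_0(\eta)$ on $\mathbb C[\eta]/(\eta_i^2-u^2z_i)$. Hence the part of $\det M$ of weight $2^r\deg\psi$ is
$$
\prod_{\pm}\psi_0\big(\pm u\sqrt{z_1},\dots,\pm u\sqrt{z_r}\big)\not\equiv0 .
$$
So $\Phi=0$, a contradiction. ∎

### Proof of Theorem 4

The upper bound is Theorem 1 at equal masses. For the lower bound, note that $t^{-uN}s^{-vN}W^N_{u,v}$ is smooth in $(1/t,1/s)\in[0,\infty)^2$. Let $M_{ij}(N)$ be its Taylor coefficient of $t^{-i}s^{-j}$. Taylor coefficients are limits of finite differences, so the rank of the matrix $M(N)$ is at most that of $W^N_{u,v}$.

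By (3) and (4),
$$
\sum_{i,j\ge0}M_{ij}(N)\,t^{-i}s^{-j}=\sum_\kappa A_\kappa[N]_\kappa[N+\nu]_\kappa\,P^{1/\theta}_{\kappa'},
$$
where $P^{1/\theta}_{\kappa'}$ is evaluated at the power sums $p_d=ut^{-d}+vs^{-d}$. Thus each $M_{ij}$ is a polynomial in $N$. We evaluate it at two points. At $N=1$, directly from the definition,
$$
M_{ij}=\binom ui\binom vj\,\theta^{-i-j}(a)_{i+j}. \tag{C1}
$$
At $N=-1/\theta-\max(\nu,0)$, the numbers $N$ and $N+\nu$ are $-1/\theta$ and $-\gamma$ in some order, where $\gamma=1/\theta+|\nu|$. The box $(1,2)$ then contributes a zero, so only the columns $\kappa=(1^d)$ survive. Their coefficients are $(1/\theta)_d(\gamma)_d/d!$. By (3), $(1/\theta)_dP^{1/\theta}_{(d)}/d!$ is the degree-$d$ part of $(1-1/t)^{-u/\theta}(1-1/s)^{-v/\theta}$. Hence
$$
M_{ij}=\frac{(u/\theta)_i}{i!}\,\frac{(v/\theta)_j}{j!}\,(\gamma)_{i+j}. \tag{C2}
$$

The Hankel matrices $(a)_{i+j}$ and $(\gamma)_{i+j}$ are moment matrices of gamma distributions, so they are positive definite. If neither $u$ nor $v$ is a positive integer, all leading minors of (C1) are nonzero. If neither is a negative integer multiple of $\theta$, all leading minors of (C2) are nonzero. One of these alternatives holds unless $\{u,v\}=\{m,-n\theta\}$. Every leading minor of $M(N)$ is then a nonzero polynomial, and so is nonzero for all large $N$. ∎

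### Proof of Theorem 5

Write a microscopic limit as
$$
W=\sum_{d\ge0}\frac{t^d}{d!\,(\nu+1)_d}\,h_d(s).
$$
Its rank is the dimension of the span of the $h_d$. By appendix B,
$$
t\partial_t^2W+(\nu+1)\partial_tW-\frac{n\delta_t+\delta_s/\theta}{t-s}W=W .
$$
Multiplying by $t-s$ and comparing powers of $t$ gives
$$
\theta^{-1}\delta_sh_d=d(d+\nu)(h_d-h_{d-1})-nd\,h_d-s(h_{d+1}-h_d). \tag{C3}
$$
Thus $h_d=L_dh_0$, where $L_d$ is a differential operator of order exactly $d$ with rational coefficients. In particular $h_0\ne0$.

**Finite rank forces $n$ to be a positive integer.** Suppose the rank is finite. A linear relation among the $h_d$ is a differential equation for $h_0$. So the annihilator of $h_0$ in $\mathbb C(s)[\partial_s]$ is a left ideal generated by one operator of positive order. That operator has a formal solution $\tilde h$ whose logarithmic derivative lies in $\mathbb C((s^{-1/e}))$ for some positive integer $e$ [18, Chapter 3].

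The series $\rho_d=L_d\tilde h/\tilde h\in\mathbb C((s^{-1/e}))$ satisfy every linear relation that the $h_d$ satisfy. They therefore span a finite-dimensional space, and their degrees in $s$ take finitely many values. We have $\rho_0=1$, and (C3) becomes
$$
\rho_{d+1}=\rho_1\rho_d+s^{-1}\big[d(d+\nu)(\rho_d-\rho_{d-1})-nd\,\rho_d-\theta^{-1}\delta_s\rho_d\big]. \tag{C4}
$$

If $\deg\rho_1>0$, then $\deg\rho_d=d\deg\rho_1$, which is impossible. If $\deg\rho_1<0$ or $\rho_1=0$, then $\deg\rho_d\to-\infty$, so $\rho_d=0$ for large $d$. For the last nonzero term $\rho_{d-1}$, (C4) then gives $d(d+\nu)\rho_{d-1}=0$, which is impossible since $\nu>-1$.

So $\rho_1$ has degree zero, with leading coefficient $z\ne0$. By induction on $l$, (C4) shows that the coefficient of $s^{-l/e}$ in $\rho_d$ is $z^d\pi_l(d)$, where $\pi_l$ is a polynomial. The $\pi_l$ span a finite-dimensional space, so they have a largest degree $D$. Divide (C4) by $z^d$ and regard it as a polynomial identity in $d$. The coefficient of $d^{D+2}$ gives $z=1$. The coefficient of $d^{D+1}$ then gives $n=D$. As $v\ne0$, this integer is positive.

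**The rank for integer $n$.** Now $W$ is a multiple of (10) with $m=1$ and equal boson masses, so we may take $h_d=\overline{\prod_j(d+\nu-Y_j/\theta)B_n}$. Write $h_d=\sum_{j=0}^nH_j(s)\binom dj$. Then $H_n=n!\,\bar B_n$, $H_{n+1}=0$, and (C3) becomes
$$
j(n+1-j)H_{j-1}=-\theta^{-1}\delta_sH_j+j(j+\nu-n)H_j-sH_{j+1}.
$$
Hence $H_j$ is a linear combination of the functions $s^i\delta_s^l\bar B_n$ with $2i+l\le n-j$. Rescaling $w\to\sqrt s\,w$ in (9) and using Laplace's method gives $\delta_s^l\bar B_n\sim(-n\theta\sqrt s)^l\bar B_n$ as $s\to\infty$. Downward induction on $j$ then yields
$$
H_j\sim\frac{n!}{(n-j)!}\,s^{(n-j)/2}\,\bar B_n .
$$
These $n+1$ functions have different growth, so the rank is $n+1$.

**Existence for $v=-1$.** For $|t|\le\tau$ and $\operatorname{Re}s\ge\sigma$, with $0<\sigma\le\tau$,
$$
|W^N_{1,-1}(t/N|s/N)|\le\Big\langle\prod_kf(\lambda_k)\Big\rangle_N,\qquad f(\lambda)=\frac{\tau+N\lambda}{\sigma+N\lambda}.
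$$
Order the eigenvalues and condition on the smallest $l$ of them, where $a'=a+2l\theta>1$. The others follow the ensemble of size $N-l$ with parameter $a'$, reweighted by the increasing function $\prod_{i\le l<k}(1-\lambda_i/\lambda_k)_+^{2\theta}$. The density of the ordered ensemble is log-supermodular and $f$ is decreasing. The FKG inequality [19] therefore gives
$$
\Big\langle\prod_kf(\lambda_k)\Big\rangle_N\le\Big(\frac\tau\sigma\Big)^l\Big\langle\prod_k\Big(1+\frac{\tau}{N\lambda_k}\Big)\Big\rangle_{N-l,\;a'} .
$$
The last average is (B2) with $m=1$, $M=N-l$ and parameter $a'-1>0$, so it is bounded in $N$. By Montel's theorem, subsequential limits exist. They equal $1$ at $t=s$ and so are nonzero. ∎
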